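# Fair Data Valuation by Client Scheduling in Horizontal Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated Shapley value (FedSV) credits a client only in the rounds in which it is selected. Fan et al. observed that random selection therefore gives different values to clients with identical data, and they repaired the valuation by matrix completion. We keep the valuation and ask how fair it becomes under the best selection schedule. Suppose that $m=N/q$ of $N$ clients take part in each of $T\ge q^2$ rounds, with learning rate $1/T$ and Lipschitz, smooth losses. For $m,q\ge2$, every fixed schedule has worst-case unfairness at least of order $\frac{\log m}{N}\cdot\frac{q^2\log_q\min\{N,T\}}{T}$. An explicit schedule attains this order when $q$ is a prime power and either $T\le qN$ or $N$ is a power of $q$. Under this schedule FedSV is approximately Shapley-fair on every run, without matrix completion or a round of full participation. For smoother losses and fixed $N$, we determine the optimal rates along suitable horizons. They are $T^{-k}$ when the gradients have $k$ bounded derivatives, $T^{-k-1/2}$ with randomization, and $\exp(-\Theta(\log^2T))$ for analytic losses.

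**Index Terms:** data valuation, fairness, federated learning, client selection

## I. Introduction

In horizontal federated learning, many data owners, or clients, train a common model while keeping their samples private [3]. Clients who are paid for their data will expect equal pay for equal data. The Shapley value [4] meets this expectation, but computing it requires a model for every subset of the clients.

Wang et al. [2] avoided this cost with FedSV, which divides the progress of each round among the clients selected in that round. Fan et al. [1] pointed out its weakness: under random selection, the difference between the values of two identical clients performs a random walk. Their remedy, ComFedSV, estimates the utilities of unobserved subsets by low-rank matrix completion. It uses a round in which everyone participates, and its fairness guarantee assumes that the completion is accurate.

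The server, however, also decides whom to select. This suggests a question.

*How much of the unfairness of FedSV is forced by partial participation, and how much disappears under a well-chosen schedule?*

Selecting everyone equally often is not enough, because a client's credit depends on its companions. For Lipschitz and smooth losses, the decisive quantity is how evenly *pairs* of clients meet over every initial segment of training. We obtain three results.

1. We give an explicit schedule under which FedSV is $\epsilon$-Shapley-fair in the sense of [1], even for nonconvex losses. An affine correction then approximates the value that ComFedSV is designed to estimate (Theorem 1).
2. We prove a matching lower bound in the number of clients, the participation rate and the number of rounds (Theorem 2). It rests on a sharp discrepancy inequality for sequences of sets (Proposition 3).
3. For a fixed number of clients, we find the optimal deterministic and randomized rates at every order of smoothness (Theorem 3).

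Section II discusses earlier work. Sections III–V describe the training procedure, the fairness requirement and FedSV. Section VI states the results, and the appendices prove them.

## II. Related Work

### A. Data Valuation in Federated Learning

The closest works are [1] and [2], which both sample clients at random. Huang et al. [5] studied the undervaluation of clients with unusual data. Geimer et al. [6] studied the instability of contribution scores across aggregation rules. Taylor expansion of per-step utilities is used in [7], and a leading term of order $(\log N)/N$ for the Shapley value is derived in [8]. Our Proposition 1 is an elementary calculation of the same kind. Cyclic and reshuffled participation have been analyzed for their effect on convergence [9]. We know of no earlier bounds on the fairness of FedSV under an optimal schedule.

### B. Balanced Sequences

Our first schedule is modeled on the Walsh system, whose Lebesgue constants grow at most logarithmically [10]. Olevskii and Bochkarev proved that logarithmic growth is unavoidable for bounded orthonormal systems [11]. Proposition 3 is an analogue that assumes no orthogonality and is sharp in the density of the sets. One step of its proof is Welch's Gram matrix argument [12].

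Fair turn-taking is a classical use of the Prouhet–Thue–Morse sequence and other sign sequences [13]. Our higher-order schedules concatenate relabeled copies of a block, an idea known from permutation-fair dice [14] and dynamical decoupling [15]. We adapt it to sequences of sets and shorten the blocks using [16]. The lower bounds in Theorem 3 adapt Bakhvalov's method from numerical integration [17] and Boyd's roots-of-unity argument [18].

## III. Federated Learning

We use the training model of [1]. The clients are $I=\{0,\dots,N-1\}$. Client $c$ has a loss $F_c$, and the server has a test loss $\ell$. Clients $i$ and $j$ are *identical* if $F_i=F_j$.

A *schedule* is a sequence of cohorts $I_0,\dots,I_{T-1}\subset I$, each of size $m<N$, chosen without reference to the losses. We put $q=N/m$ and $x_{t,i}=\mathbf 1[i\in I_t]$. Let

$$g_S=\frac1{|S|}\sum_{c\in S}\nabla F_c,\qquad g_\emptyset=0 .$$

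FedAvg with one local gradient step and learning rates $\eta_t>0$ produces

$$w^{t+1}=w^t-\eta_t\,g_{I_t}(w^t),\qquad w^0=0 .$$

The utility of $S\subseteq I$ in round $t$, and over the whole run, is

$$U_t(S)=\ell(w^t)-\ell\big(w^t-\eta_tg_S(w^t)\big),\qquad U=\sum_{t<T}U_t .$$

The array $(U_t(S))_{t,S}$ is the utility matrix of [1].

**Assumption 1.** On the ball of radius $\sum_t\eta_t$ about the origin, the gradients of $\ell$ and of every $F_c$ have norm at most $1$ and are $1$-Lipschitz.

## IV. Fairness in Data Valuation

**Definition 1** ($\epsilon$-Shapley fairness [1]). A valuation $v$ is *$\epsilon$-Shapley-fair* with respect to $U$ if it has three properties.

1. *Symmetry.* If $U(S\cup\{i\})=U(S\cup\{j\})$ for all $S\subseteq I\setminus\{i,j\}$, then $|v_i-v_j|\le\epsilon$.
2. *Zero element.* If $U(S\cup\{i\})=U(S)$ for all $S$, then $|v_i|\le\epsilon$.
3. *Additivity.* If the utility matrix is split into two summands, for example by using two test sets, then the resulting values of each client add up to $v_i$ within $\epsilon$.

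Identical clients satisfy the hypothesis of symmetry. A gap between their values is therefore a lower bound on $\epsilon$.

## V. Federated Shapley Value

For a set function $W$ and $i\in C\subseteq I$, let

$$\phi_i^C(W)=\frac1{|C|}\sum_{S\subseteq C\setminus\{i\}}\binom{|C|-1}{|S|}^{-1}\big[W(S\cup\{i\})-W(S)\big].$$

For $i\notin C$, set $\phi_i^C(W)=0$.

**Definition 2** (FedSV [2]). The FedSV of client $i$ is $s_i=\sum_t\phi_i^{I_t}(U_t)$.

The *ground truth* of [1] is $s_i^*=\phi_i^I(U)$. It is what ComFedSV would return if the utility matrix were completed without error.

We measure schedules over the following classes. For $1\le k\le\infty$, let $\mathcal F_k$ consist of all instances, in any dimension, in which $\eta_t=1/T$ and every $f\in\{\ell,F_0,\dots,F_{N-1}\}$ is $C^{k+1}$ with

$$\|\nabla^lf(w)\|\le(l-1)!\qquad(\|w\|\le1,\ 1\le l\le k+1).$$

Here the norm is the operator norm. Thus $\mathcal F_1$ is a normalized Lipschitz and smooth class. The analytic class $\mathcal F_\infty$ contains binary logistic regression with features of norm at most one.

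**Definition 3** (Optimal unfairness). Let

$$\mathcal E_k=\min_{\text{schedules}}\ \sup\,|s_i-s_j|,\qquad \mathcal E_k^{\rm ran}=\inf_{\text{random schedules}}\ \sup\,\big(\mathbb E|s_i-s_j|^2\big)^{1/2},$$

where the suprema range over instances in $\mathcal F_k$ and identical clients $i,j$.

Write $H_m=\sum_{l=1}^m1/l$ and

$$\alpha=\frac{H_m}m,\qquad\beta=\frac{H_m-1}{m(m-1)},\qquad a_c(t)=\langle\nabla\ell(w^t),\nabla F_c(w^t)\rangle .$$

**Proposition 1** (Credit in one round). Under Assumption 1, if $2\le|C|=m\le N$ and $i\in C$, then

$$\Big|\phi_i^C(U_t)-\eta_t\Big(\alpha a_i(t)-\beta\sum_{c\in C\setminus\{i\}}a_c(t)\Big)\Big|\le2\alpha\eta_t^2 .$$

The left side is zero when $\ell$ is linear.

A client therefore loses credit when it is selected alongside useful clients. This limits the common selection rules.

**Observation 1** (Unfairness of common schedules). Let $m,q\ge2$ be integers with $q\mid T$. For each rule below, there is an instance in $\mathcal F_\infty$ with linear losses in which two identical clients have the stated gap.

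1. Independent uniform cohorts give a root mean square gap of order $(H_m/N)\sqrt{q/T}$.
2. Running through a fresh random partition into $q$ cohorts every $q$ rounds gives a root mean square gap of order $T^{-1/2}$, for fixed $N$.
3. Cycling through one fixed partition gives the gap $(H_m-1)/N$, however large $T$ is.

The last two rules select all clients exactly equally often.

## VI. Fair Schedules

We first introduce the quantity that governs fairness for Lipschitz and smooth losses. We then construct a schedule that minimizes it up to a constant factor. Finally, we treat smoother losses.

### A. Meeting Discrepancy

A cohort contains a fraction $\nu=\frac{m(m-1)}{N(N-1)}$ of all pairs of clients.

**Definition 4.** The *meeting discrepancy* of $i$ and $c$ after $t$ rounds is

$$K_t(i,c)=\sum_{u<t}x_{u,i}\,x_{u,c}-\nu t .$$

Its average over pairs of distinct clients is zero.

### B. The Digit Schedule

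Let $q$ be a prime power. Identify the digits $0,\dots,q-1$ with the elements of $\mathbb F_q$, keeping $0$ and $1$ in their usual roles. For nonnegative integers $e$ and $i$, let $e\odot i\in\mathbb F_q$ be the dot product of their base-$q$ digit vectors.

> **Algorithm 1: Digit schedule**
>
> Divide the rounds into epochs of $q$ rounds. In epoch $n=0,1,2,\dots$:
>
> 1. If $N$ is a power of $q$, set $e=1+(n\bmod(N-1))$. Otherwise set $e=1+qn$.
> 2. For each $b\in\mathbb F_q$ in turn, run one round with the cohort $\{i\in I:e\odot i=b\}$.

Each epoch partitions $I$ into cohorts of size $m$. In the first case the cohorts are parallel hyperplanes. In the second, the equation determines the lowest digit of $i$ from the others. For $N=4$ and $q=2$, the schedule repeats

$$\{0,2\},\{1,3\},\quad\{0,1\},\{2,3\},\quad\{0,3\},\{1,2\}.$$

**Assumption 2.** We have $m\ge2$, $q$ is a prime power, and either $N$ is a power of $q$ or $T\le qN$.

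**Proposition 2** (Discrepancy of the digit schedule). Under Assumption 2, for all $i$ and all $t\le T$,

$$\frac1N\sum_{c\ne i}|K_t(i,c)|\le2\log_q\min\{N,T\}+9 .$$

**Theorem 1** (Fairness guarantee). Suppose that Assumptions 1 and 2 hold and that the learning rates are non-increasing. Under the digit schedule, FedSV is $\epsilon$-Shapley-fair with

$$\epsilon=\frac{2H_mq^2}{N}\,\big(2\log_q\min\{N,T\}+11\big)\Big(\eta_0+2\sum_t\eta_t^2\Big).$$

Moreover, with $\bar s=\frac1N\sum_is_i$ and $\lambda=\frac{NH_N-1}{NH_m-1}$,

$$\big|\bar s+\lambda(s_i-\bar s)-s_i^*\big|\le3\lambda\epsilon\qquad\text{for all } i .$$

For $\eta_t=1/T$, the last factor in $\epsilon$ equals $3/T$. At a fixed participation rate, the factor $T^{-1/2}$ of independent sampling thus improves to $O((\log T)/T)$, uniformly in $N$. The communication cost and the number of utility evaluations are unchanged.

### C. Optimality

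The next two results need no arithmetic assumption, and $q$ need not be an integer. We write $\gamma$ for positive absolute constants.

**Proposition 3** (Discrepancy of every schedule). Let $2\le m\le N/2$. For any schedule, let $\bar K$ be the average of $|K_t(i,c)|$ over $1\le t\le T$ and $i\ne c$. Then

$$\bar K\ge\begin{cases}\gamma\,T/q^2,&T\le q^2,\\ \gamma\log_q\min\{N,T\},&T\ge q^2.\end{cases}$$

**Theorem 2** (Lipschitz and smooth losses). Let $2\le m\le N/2$. If $T\le q^2$, then $\mathcal E_1\ge\gamma H_m/N$. If $T\ge q^2$, then

$$\mathcal E_1\ \ge\ \gamma\,\frac{H_m}{N}\cdot\frac{q^2\log_q\min\{N,T\}}{T}.\tag{1}$$

Both bounds hold already for convex losses in one dimension. Under Assumption 2, the digit schedule attains (1) up to an absolute constant.

A deterministic guarantee much better than that of fixed groups therefore needs more than $q^2$ rounds, although $q$ rounds suffice to hear every client. The instance here may depend on the schedule, so the bound does not apply to the mean square gap of a random schedule.

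### D. Smoother Losses

To exploit more derivatives, we must also balance the order in which clients influence the model.

A *block* is a finite sequence $u=(C_0,\dots,C_{L-1})$ of cohorts. A *pattern* is a sequence $\mathbf A=(A_1,\dots,A_r)$ of $r\ge1$ nonempty subsets of $I$. Its *weight* is $\max\{r,\sum_l|A_l|-1\}$. Let $\#_u(\mathbf A)$ count the sequences $t_1<\dots<t_r$ with $A_l\subseteq C_{t_l}$ for all $l$.

**Definition 5.** A block $u$ is *$k$-balanced* if $\#_u(\pi\mathbf A)=\#_u(\mathbf A)$ for every permutation $\pi$ of $I$ and every pattern $\mathbf A$ of weight at most $k$.

For $m\ge2$, a $1$-balanced block is a balanced incomplete block design, listed in any order.

**Proposition 4** (Balanced blocks). Let $1\le m<N$ and $1\le k<\infty$.

1. There is an explicit $k$-balanced block of length $(N!)^k$. There is also one of length $N^{O(k^2)}$.
2. Let $u$ be $k$-balanced of length $L$, and let $T\ge8L$ be a multiple of $L$. If $u$ is repeated, then identical clients in any instance of $\mathcal F_k$ satisfy
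$$|s_i-s_j|\le16\,(8L/T)^k .$$
If each repetition is relabeled by an independent uniform permutation, then
$$\big(\mathbb E|s_i-s_j|^2\big)^{1/2}\le6\,(8L/T)^{k+1/2}.$$

**Theorem 3** (All orders of smoothness). Fix $1\le m<N$, and let $T\to\infty$ through the powers of $N!$. For every finite $k$,

$$\mathcal E_k=\Theta(T^{-k}),\qquad\mathcal E_k^{\rm ran}=\Theta(T^{-k-1/2}).$$

Both $\mathcal E_\infty$ and $\mathcal E_\infty^{\rm ran}$ are $\exp(-\Theta(\log^2T))$. The constants may depend on $N$ and $k$. All lower bounds hold for convex losses in one dimension, and those for finite $k$ hold for every $T$.

Some restriction on the horizon is necessary. If $N\nmid mT$, two clients participate unequally often, and linear losses already give a gap of order $1/T$.

## VII. Conclusion and Future Directions

When the server controls participation and the learning rates are small, scheduling removes most of the unfairness of FedSV. What remains is governed by pair discrepancy for Lipschitz and smooth losses, and by a divisibility obstruction for analytic losses.

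We have not matched (1) outside Assumption 2, and we do not know the optimal dependence on $N$ in Theorem 3. Our analysis also assumes exact local gradients and clients that are available when scheduled. It would be useful to know how much of the improvement survives gradient noise and dropouts.

## Appendix A: Proof for Proposition 1

Drop the round index. Write $U_t(S)=\eta\langle\nabla\ell(w),g_S\rangle+R(g_S)$, where

$$R(g)=\ell(w)-\ell(w-\eta g)-\eta\langle\nabla\ell(w),g\rangle .$$

The function $R$ is $\eta^2$-Lipschitz on the unit ball, and it vanishes if $\ell$ is linear.

The Shapley value is the expected marginal contribution to a random $S\subseteq C\setminus\{i\}$, where $|S|$ is uniform on $\{0,\dots,m-1\}$ and $S$ is uniform given its size. We have

$$g_{S\cup\{i\}}-g_S=\frac{\nabla F_i-g_S}{|S|+1}.$$

The expectation of this vector is $\frac{H_m}m\nabla F_i-\frac{H_m-1}m\,g_{C\setminus\{i\}}$, which gives the main term. Its expected norm is at most $2\alpha$, so $R$ contributes at most $2\alpha\eta^2$. ∎

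## Appendix B: Derivation of Observation 1

If $\ell$ is linear, $\eta_t=1/T$ and $F_i=F_j$, then Proposition 1 gives exactly

$$s_i-s_j=\frac1T\sum_t(x_{t,i}-x_{t,j})\Big(\alpha a_i(t)-\beta\sum_{c\ne i,j}x_{t,c}\,a_c(t)\Big).\tag{2}$$

Take $\ell(w)=-w$ and $F_c(w)=-a_cw$ on $\mathbb R$, with $a_c=0$ unless specified.

For the first rule, set $a_i=a_j=1$. The gap has mean zero and variance $\frac{\alpha^2}{T}\cdot\frac{2m(N-m)}{N(N-1)}$.

For the second, set $a_c=1$ for one client $c\ne i,j$. The gap is $\beta/T$ times a sum of $T/q$ independent copies of a centered, nondegenerate variable with values in $\{0,\pm1\}$.

For the third, take $i$ and $j$ in different groups, and set $a_c=1$ for the $m-1$ companions of $i$. The gap has magnitude $\beta(m-1)/q=(H_m-1)/N$. ∎

## Appendix C: Proof for Proposition 2

Fix $i$. An incomplete epoch changes $\sum_{c\ne i}|K_t(i,c)|$ by at most $2(m-1)\le N$. It therefore suffices to bound this sum by $2N(\log_q\min\{N,T\}+4)$ after $E\ge1$ complete epochs.

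Let $M(c)$ count the meetings of $i$ and $c$ in those epochs. Its mean over $c\ne i$ is exactly $\nu qE$. Hence, for any constant $z$,

$$\sum_{c\ne i}|K_{qE}(i,c)|\le2\sum_{c\ne i}|M(c)-z| .\tag{3}$$

We use two counting facts. First, consider an affine equation in the digits of an integer $n$, whose lowest nonzero coefficient is in position $l\ge0$. Each aligned run of $q^{l+1}$ integers contains exactly $q^l$ solutions. So the number of solutions with $0\le n<R$ differs from $R/q$ by at most $\min\{q^l,R\}$. Second, for $R\ge1$,

$$\sum_{l\ge0}\frac N{q^l}\min\{q^l,R\}\le N(\log_qR+3).\tag{4}$$

*Case 1: $N$ is a power of $q$.* Every pair meets exactly $m-1$ times in a full cycle of $N-1$ epochs. Full cycles contribute nothing to $K$, so we may assume $E\le N-2$. Then $M(c)+1$ counts the integers $0\le e\le E$ with $e\odot i=e\odot c$. At most $N/q^l$ clients have their lowest disagreement with $i$ in position $l$. Apply (3) and (4) with $R=E+1\le\min\{N,T\}$ and $z=R/q-1$.

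*Case 2: $N$ is not a power of $q$.* Now $T\le qN$, so $E\le\min\{N,T\}$. Write $i=y+qv$ and $c=y'+qv'$, with lowest digits $y,y'$. The two clients meet in epoch $n$ exactly when $y+n\odot v=y'+n\odot v'$ in $\mathbb F_q$.

At most $qm/q^l=N/q^l$ clients have $v'\ne v$ with lowest disagreement in position $l$. The other $q-1$ clients have $v'=v$ and never meet $i$. With $z=E/q$, the latter contribute at most $E\le N$ to the sum on the right of (3). Applying (4) with $R=E$ finishes the proof. ∎

## Appendix D: Proof for Theorem 1

Let $\psi_i=\mathbb E_C\,\phi_i^C(U)$, where $C$ is a uniform cohort and $U$ is the utility of the actual run. The vector $\psi$ satisfies the zero element property exactly. It also satisfies symmetry exactly, because exchanging two symmetric clients preserves both $U$ and the law of $C$. FedSV is linear in the utility matrix, so it is exactly additive. It thus suffices to prove $|s_i-\psi_i|\le\epsilon/2$.

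Put $\Gamma=\eta_0+2\sum_t\eta_t^2$. Let $b_c(t)=\eta_ta_c(t)$ for $t<T$, and let $b_c(T)=0$. By Proposition 1,

$$s_i-\psi_i=\alpha\sum_t\Big(x_{t,i}-\frac1q\Big)b_i(t)-\beta\sum_{c\ne i}\sum_t(x_{t,i}x_{t,c}-\nu)\,b_c(t)+e_i ,$$

where $|e_i|\le4\alpha\sum_t\eta_t^2\le2\alpha\Gamma$.

Assumption 1 gives $|a_c(t)|\le1$ and $|a_c(t)-a_c(t-1)|\le2\eta_{t-1}$. Since the learning rates are non-increasing,

$$\sum_{t=1}^T\max_c|b_c(t-1)-b_c(t)|\le\Gamma .$$

Summation by parts gives

$$\sum_t(x_{t,i}x_{t,c}-\nu)\,b_c(t)=\sum_{t=1}^TK_t(i,c)\big(b_c(t-1)-b_c(t)\big).$$

The partial sums of $x_{t,i}-1/q$ have magnitude at most $1$, so the first sum can be treated in the same way. Let $\Lambda$ be the bound in Proposition 2. Using $\beta\le H_m/m^2$ and $q\ge2$, we obtain

$$|s_i-\psi_i|\le(3\alpha+\beta N\Lambda)\Gamma\le\frac{H_mq^2}N(\Lambda+2)\Gamma=\frac\epsilon2 .$$

For the second claim, let $B_c=\sum_tb_c(t)$, let $\bar B$ be the mean of the $B_c$, and put

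$$\kappa_m=\frac\alpha q+\nu\beta=\frac{NH_m-1}{N(N-1)}.$$

Averaging Proposition 1 over $C$ yields

$$\big|\psi_i-\bar B/N-\kappa_m(B_i-\bar B)\big|\le H_m\Gamma/N\le\epsilon/2 .$$

Thus $s_i$ is within $\epsilon$ of $\bar B/N+\kappa_m(B_i-\bar B)$. Since $\lambda=\kappa_N/\kappa_m\ge1$, the corrected value is within $(2\lambda-1)\epsilon$ of $\bar B/N+\kappa_N(B_i-\bar B)$.

Proposition 1 with $C=I$ places $s_i^*$ within $H_N\Gamma/N$ of the same number. This error is at most $\lambda\epsilon/2$, because $\lambda\ge H_N/H_m$. ∎

## Appendix E: Proof for Proposition 3

Here $\mathbb E$ denotes the average over pairs of distinct clients. Note that $\frac1{2q^2}\le\nu\le\frac1{q^2}\le\frac14$.

**Step 1: integrality.** Meeting counts are integers, so $|K_t|\ge\operatorname{dist}(\nu t,\mathbb Z)$.

If $T\le q^2$ and $t\le\lceil T/2\rceil$, then $\nu t\le5/8$, and this distance is at least $3\nu t/5$. Summing over these $t$ proves the first case.

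From now on $T\ge q^2$, so $\nu T\ge1/2$. We have $\operatorname{dist}(y,\mathbb Z)\ge\sin^2(\pi y)/\pi$ and

$$\sum_{t=1}^T\cos(2\pi\nu t)\le\frac1{2\sin\pi\nu}\le\frac1{4\nu}\le\frac T2 .$$

Consequently,

$$\bar K\ge\frac1{4\pi}.\tag{5}$$

**Step 2: every short window fluctuates.** Let $h$ be an integer with

$$1\le h\le h_0:=\min\Big\{\frac{N\nu}8,\ \frac{\sqrt{\nu^3T}}{16}\Big\}.$$

For $0\le t\le T-h$, regard $\Delta_t=K_{t+h}-K_t$ as an $N\times N$ matrix, including its diagonal. Let $P$ be the orthogonal projection onto the vectors with coordinate sum zero, and put $f_u=P(x_{u,i})_{i\in I}$. Then

$$P\Delta_tP=\sum_{u=t}^{t+h-1}f_uf_u^\top,\qquad\|f_u\|^2=m(1-1/q)\ge m/2 .$$

Therefore

$$\|\Delta_t\|_F^2\ge\sum_{u,u'}\langle f_u,f_{u'}\rangle^2\ge hm^2/4 .$$

The diagonal of $\Delta_t$ contributes at most $Nh^2\le hm^2/8$. Removing it and dividing by $N(N-1)$ gives

$$\mathbb E\,\Delta_t^2\ge\nu h/8 .\tag{6}$$

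**Step 3: fluctuation forces discrepancy in a limited range of sizes.** Fix a pair, and put $A=\nu h$ and $B=h/\nu$. The discrepancy can decrease only slowly: $-A\le\Delta_t\le h$. Decompose

$$K_t=X_t+Y_t^+-Y_t^-+Z_t ,$$

where $X_t$ is $K_t$ clipped to $[-A,A]$ and

$$Y_t^\pm=\min\{(\pm K_t-A)_+,\,B-A\},\qquad Z_t=\operatorname{sgn}(K_t)\,(|K_t|-B)_+ .$$

Each of $X,Y^+,-Y^-,Z$ is a non-decreasing $1$-Lipschitz function of $K$.

Write $\delta X_t=X_{t+h}-X_t$, and similarly for the other terms. Below, sums of increments run over $0\le t\le T-h$, and the other sums run over $1\le t\le T$. Since $K_0=0$,

$$\sum(\delta X_t)^2\le4\sum\min\{|K_t|,A\}^2,\qquad\sum(\delta Z_t)^2\le2h^2\sum\mathbf 1[|K_t|>B].$$

For the middle terms, use $\delta Y_t^+\ge-A$ and $\delta Y_t^-\le A$ in the identities

$$(\delta Y_t^+)^2=(Y_{t+h}^+)^2-(Y_t^+)^2-2Y_t^+\,\delta Y_t^+,$$

$$(\delta Y_t^-)^2=(Y_t^-)^2-(Y_{t+h}^-)^2+2Y_{t+h}^-\,\delta Y_t^- .$$

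The squares telescope, which gives

$$\sum(\delta Y_t^\pm)^2\le hB^2+2A\sum Y_t^\pm .$$

For $y\ge0$, define

$$G_h(y)=\frac{\min\{y,A\}^2}A+B\,\mathbf 1[y>B]+\operatorname{length}\big([A,B]\cap[0,y]\big).$$

Combining the four estimates by Cauchy–Schwarz, and using $h^2/A=B$, we get

$$\frac1{AT}\sum\Delta_t^2\le\frac{16}T\sum G_h(|K_t|)+\frac{8h^2}{\nu^3T}.$$

The last term is at most $1/32$. By (6) and $h\le T/2$, the average of the left side over pairs is at least $1/16$. Hence

$$\frac1T\sum_{t=1}^T\mathbb E\,G_h(|K_t|)\ge\frac1{512}.\tag{7}$$

**Step 4: summing over scales.** Let $h$ range over the powers of two in $[1,h_0]$. By geometric summation, the first terms of $G_h(y)$ add up to at most $4y$, and the second terms to at most $2y$. Each point lies in at most $2\log_2(1/\nu)+1\le4\log_2q+3$ of the intervals $[\nu h,h/\nu]$. Thus

$$\sum_hG_h(y)\le13\,y\log_2q .$$

There are at least $\log_2h_0$ scales. Summing (7) over them, and using $\nu\ge1/(2q^2)$ and $q\ge2$, gives

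$$6656\,\bar K\ \ge\ \log_qh_0\ \ge\ \tfrac12\log_q\min\{N,T\}-9 .$$

The first inequality is trivial if $h_0<1$. Together with (5), this proves the second case. ∎

## Appendix F: Proof for Theorem 2

Fix a schedule and two clients $i\ne j$. For $c\ne i,j$ and $1\le u\le T$, choose numbers $d_c(u)\in\{0,\frac1{4T}\}$. Prescribe

$$a_i(t)=a_j(t)=\frac12,\qquad a_c(t)=\frac12+\sum_{u=t+1}^Td_c(u).$$

We first realize these sequences by convex losses. Define $w^0=0$ and

$$w^{t+1}=w^t+\frac1{mT}\sum_{c\in I_t}a_c(t).$$

Consecutive points are at least $1/(2T)$ apart. Interpolate the values $a_c(t)$ at the points $w^t$ by rescaled copies of $3y^2-2y^3$, and extend by constants. This gives non-increasing $C^1$ functions $\tilde a_c$ with values in $[1/2,3/4]$ and $|\tilde a_c'|\le3/4$.

Set $\ell(w)=-w$ and $F_c(w)=-\int_0^w\tilde a_c$. This is a convex instance in $\mathcal F_1$ with $F_i=F_j$. Its trajectory is $(w^t)$, and its inner products are the prescribed $a_c(t)$.

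Put $D_u(c)=K_u(i,c)-K_u(j,c)$. By (2), the gap $s_i-s_j$ is an affine function of the $d_c(u)$, with coefficients $-\beta D_u(c)/T$. Compare the two choices

$$d_c(u)=\frac{\mathbf 1[D_u(c)>0]}{4T}\qquad\text{and}\qquad d_c(u)=\frac{\mathbf 1[D_u(c)<0]}{4T}.$$

For at least one of them,

$$|s_i-s_j|\ge\frac\beta{8T^2}\sum_{c\ne i,j}\sum_{u=1}^T|D_u(c)| .\tag{8}$$

We now average over $i$ and $j$. Let $Q,Q'$ be independent uniform pairs of clients. Since $K_u$ has mean zero over pairs,

$$\mathbb E|K_u(Q)|\le\mathbb E|K_u(Q)-K_u(Q')| .$$

If $Q$ and $Q'$ are disjoint, connect them through a pair containing one random member of each. Each of these two steps is uniformly distributed among couples of pairs that share exactly one client. The same holds for $(Q,Q')$ itself, given that they share exactly one client. The triangle inequality gives

$$\mathbb E|K_u(Q)|\le2\,\mathbb E_{i,j,c\text{ distinct}}|K_u(i,c)-K_u(j,c)| .$$

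So for some $i,j$, the right side of (8) is at least

$$\frac{\beta(N-2)\bar K}{16T}\ge\frac{H_m}N\cdot\frac{q^2\bar K}{96T},$$

where we used $\beta\ge H_m/(3m^2)$ and $N\ge4$. Proposition 3 gives both lower bounds. Theorem 1 gives the matching upper bound, since $\log_q\min\{N,T\}\ge1$ when $T\ge q^2$. ∎

## Appendix G: Proof for Proposition 4

**Existence.** A family of permutations of $I$ is *$r$-wise uniform* if a uniform member maps every $r$-tuple of distinct clients to a uniform such tuple. The family of all permutations has this property. Kuperberg, Lovett and Peled [16, Theorem 1.6] proved that for all $1\le r\le N$ there is such a family of size at most $(\gamma N)^{\gamma r}$, with $\gamma$ an absolute constant.

A single cohort is $0$-balanced. Suppose that $u$ is $(k-1)$-balanced, and let $\Pi$ be $\min\{k+1,N\}$-wise uniform. Concatenate the blocks $\pi^{-1}u$, for $\pi\in\Pi$, in any order. Let $\mathbf A$ have weight at most $k$.

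The occurrences of $\mathbf A$ within single copies number $\sum_{\pi\in\Pi}\#_u(\pi\mathbf A)$. This is invariant under relabeling, because $\mathbf A$ involves at most $k+1$ clients.

Every other occurrence cuts $\mathbf A$ into at least two consecutive pieces, each of weight at most $k-1$. The number of these occurrences is a sum of products of counts of such pieces, and each count is invariant by induction.

The concatenation is therefore $k$-balanced. The two choices of $\Pi$ give the two stated lengths.

**Taylor remainder of a block.** Consider one repetition of $u$. Fix its starting model $w$, restart the round index at zero, and regard the learning rate $\eta\in[0,1/T]$ as a variable. All models involved stay in the unit ball. Since

$$\frac{U_t(S)}\eta=\int_0^1\big\langle\nabla\ell\big(w^t-\theta\eta\,g_S(w^t)\big),\,g_S(w^t)\big\rangle\,d\theta ,\tag{9}$$

the credit of client $i$ in this block has the form $\eta\,\sigma_i(u,\eta)$, where $\sigma_i$ is $C^k$ in $\eta$.

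Put $\rho=1/(8L)\ge1/T$. At any fixed value of $\eta$, define

$$[f]=\sum_{l=1}^k\frac{\rho^l}{l!}\,\|f^{(l)}(\eta)\|,\qquad\|f\|_*=\|f(\eta)\|+[f].$$

By the Leibniz rule, $\|\cdot\|_*$ is submultiplicative, and $\|\eta\|_*\le2\rho$. Let $g$ be $\nabla\ell$ or some $g_S$, so that $\|D^lg\|\le l!$ for $0\le l\le k$. Faà di Bruno's formula gives

$$\|g\circ f\|_*\le\sum_{l\ge0}[f]^l\le2\qquad\text{whenever }[f]\le\tfrac12 .$$

Starting from $[w]=0$, induction on $t<L$ now yields

$$[w^t]\le4\rho t,\qquad\big[w^t-\theta\eta\,g_S(w^t)\big]\le4\rho(t+1)\le\tfrac12 .$$

So (9) has $\|\cdot\|_*$ at most $4$. A Shapley value is an average of differences of utilities, whence $\|\sigma_i\|_*\le8L$. It follows that $|\sigma_i^{(k)}|/k!\le(8L)^{k+1}$ throughout $[0,1/T]$. If $p_i(u,\eta)$ is the Taylor polynomial of $\sigma_i$ of degree $k-1$ at zero, then

$$|\eta\,\sigma_i(u,\eta)-\eta\,p_i(u,\eta)|\le(8L\eta)^{k+1}.\tag{10}$$

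**Taylor coefficients.** We show that $p_i$ depends on $u$ only through the counts of patterns of weight at most $k$. Its coefficients depend only on derivatives of the losses at $w$, so we may replace the losses by their Taylor polynomials.

For a polynomial $f$ and a cohort $C$,

$$f(w-\eta g_C(w))=\sum_{l\ge0}\frac{(-\eta/m)^l}{l!}\sum_{c_1,\dots,c_l\in C}\nabla^lf\,[\nabla F_{c_1},\dots,\nabla F_{c_l}](w).$$

Grouping by $A=\{c_1,\dots,c_l\}$ writes this as

$$f(w)+\sum_{\emptyset\ne A\subseteq C}(\mathcal D_Af)(w),$$

where the linear operator $\mathcal D_A$ does not depend on $C$ and is divisible by $\eta^{|A|}$.

Expand the utility of a round that starts at $w$ in the same way. The coefficient of $\eta^l$, for $l\ge1$, is a combination of the set functions $S\mapsto|S|^{-l}\mathbf 1[B\subseteq S]$ with $1\le|B|\le l$. The value $\phi_i^C$ of such a function is zero unless $B\cup\{i\}\subseteq C$. Otherwise it depends only on $m$, $l$, $|B|$ and whether $i\in B$.

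The credit of $i$ in that round is therefore $\sum_{i\in A\subseteq C}\varphi_{i,A}(w)$. Here $\varphi_{i,A}$ does not depend on $C$ and is divisible by $\eta^{\max\{1,|A|-1\}}$.

Composing the rounds gives

$$\eta\,\sigma_i(u,\eta)=\sum_{\mathbf A:\ i\in A_r}\#_u(\mathbf A)\,\big(\mathcal D_{A_1}\cdots\mathcal D_{A_{r-1}}\varphi_{i,A_r}\big)(w).$$

Each term is divisible by $\eta$ raised to the weight of $\mathbf A$, which proves the claim.

**Identical clients.** Let $F_i=F_j$, and let $\tau$ exchange $i$ and $j$. The blocks $u$ and $\tau u$ produce the same models and exchange the credits of $i$ and $j$. Since $u$ is $k$-balanced,

$$p_j(u,\eta)=p_i(\tau u,\eta)=p_i(u,\eta).$$

By (10), each block contributes at most $2(8L/T)^{k+1}$ to the gap, whatever its starting model. Summing over $T/L$ blocks gives the deterministic bound.

Under random relabeling, $\pi u$ and $\tau\pi u$ are equally likely and give opposite gaps. The gaps of successive blocks are therefore martingale differences. Their sum has root mean square at most

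$$2\sqrt{T/L}\,(8L/T)^{k+1}\le6\,(8L/T)^{k+1/2}.\qquad∎$$

## Appendix H: Proof for Theorem 3

**Upper bounds.** For finite $k$, apply Proposition 4 with $L=(N!)^k$. For $\mathcal F_\infty$ and $T=(N!)^n$, apply it with $k=\lfloor n/2\rfloor$. Then $L\le\sqrt T$, and the gap is at most $16(8/\sqrt T)^k=\exp(-\Omega(\log^2T))$. Also $\mathcal E_\infty^{\rm ran}\le\mathcal E_\infty$.

**A family of hard instances.** Let every client have the loss $F_c(w)=-w$, so that $w^t=t/T$ under every schedule. Call $f$ *admissible* if $|f^{(l)}|\le(l-1)!/2$ on $[-1,1]$ for $1\le l\le k+1$. The two test losses $w^2/4\pm f(w)$ then give instances in $\mathcal F_k$ that are convex on the unit ball.

For a pair $i,j$, put $\xi_t=x_{t,i}-x_{t,j}$. The gap is linear in the test loss. Hence the average of the two squared gaps is at least $G(f)^2$, where

$$G(f)=\frac1m\sum_t\xi_t\Big(f\Big(\frac{t+1}T\Big)-f\Big(\frac tT\Big)\Big).$$

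**Finite $k$.** Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a sufficiently small $\gamma_k>0$ and any signs $\omega_t$, the function

$$f(w)=\gamma_kT^{-k-1}\sum_{t<T}\omega_t\,\chi(Tw-t)$$

is admissible, since at each point at most one summand has a nonzero derivative. It satisfies

$$G(f)=\frac{\gamma_k}{mT^{k+1}}\sum_t\omega_t\xi_t .$$

The average of $\sum_t\xi_t^2$ over pairs equals $\frac{2Tm(N-m)}{N(N-1)}\ge\frac{2T}N$.

For a deterministic schedule, choose a pair attaining at least this average, and let $\omega_t=\xi_t$ whenever $\xi_t\ne0$. This gives $\mathcal E_k=\Omega(T^{-k})$.

For a random schedule, choose a pair with $\mathbb E\sum_t\xi_t^2\ge2T/N$. Averaging over independent uniform signs shows that some fixed signs have $\mathbb E(\sum_t\omega_t\xi_t)^2\ge2T/N$. This gives $\mathcal E_k^{\rm ran}=\Omega(T^{-k-1/2})$.

**Analytic losses.** Fix a prime $p>N$, so that $p\nmid T$, and put $d_*=\lfloor(p-1)\log_pT\rfloor$. We claim that every schedule has a pair with $\sum_t\xi_tt^d\ne0$ for some $0\le d\le d_*$.

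Suppose not. Then for every pair, $P(z)=\sum_t\xi_tz^t$ is divisible by $(1-z)^{d_*+1}$ in $\mathbb Z[z]$. Let $\zeta$ range over the primitive $p$-th roots of unity. Since $\prod_\zeta(1-\zeta)=p$, the integer $\prod_\zeta P(\zeta)$ is divisible by $p^{d_*+1}>T^{p-1}$. Its magnitude is at most $T^{p-1}$, so it is zero.

These roots are conjugate and $P(1)=0$, so $z^p-1$ divides $P$. Thus, within each residue class of rounds modulo $p$, all clients participate equally often. A class of size $T'$ must then satisfy $N\mid mT'$. Since $p\nmid T$, two classes have sizes differing by one. This forces $N\mid m$, a contradiction.

For the pair supplied by the claim, let $d$ be the least exponent with a nonzero sum. The function

$$f(w)=\frac{w^{d+1}}{(d+1)\,2^{d+1}}$$

is admissible at every order, because $|f^{(l)}|\le2^{-d-1}\binom d{l-1}(l-1)!$ on $[-1,1]$. The lower moments vanish and the $d$-th is a nonzero integer, so

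$$|G(f)|=\frac{\big|\sum_t\xi_tt^d\big|}{m\,(2T)^{d+1}}\ge\frac1{m\,(2T)^{d_*+1}} .$$

For a random schedule, some fixed pair and exponent arise in this way with probability at least $1/(N^2(d_*+1))$. Therefore

$$\mathcal E_\infty\ge\mathcal E_\infty^{\rm ran}\ge\frac{(2T)^{-d_*-1}}{mN\sqrt{d_*+1}}=\exp\big(-O(\log^2T)\big).\qquad∎$$
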